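# ONE NEURON PER FREQUENCY: THE COST OF LOW-FREQUENCY COVERAGE IN RELU NETWORKS ON A SAMPLE GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many ReLU neurons are needed for the feature span of a network to contain the $K$ lowest eigenvectors of a sample graph, up to a coverage gap $s<1$. At least $K-1$ are needed at any depth. Consider the neighborhood graph of a random sample from a smooth closed orientable manifold, or a smooth bounded domain, of dimension at least two, and let the sample size tend to infinity before $K$. We prove that two hidden layers attain the lower bound asymptotically: $(1+o(1))K$ neurons in total suffice for every fixed $s>0$. The same number of neurons gives the least-squares readout an asymptotically optimal worst-case error per unit Dirichlet seminorm, including the constant. Coverage by one hidden layer costs more. If the manifold has a flat piece, a single layer needs order $K/\sqrt s$ neurons or more, whatever their weights, and on a domain this order is exact. Lastly, take any $n$ distinct points in fixed dimension $d\ge2$ and their nearest-neighbor graph with a fixed number of neighbors. If its relative eigengap at $K$ is $\gamma>0$, three hidden layers need at most $K+O(n^{1-1/(d+2)}\log(2/\gamma)\log(2/s))$ neurons.

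## 1. Setting and notation

We use the framework of Ryan [1]. The sample is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. It carries a graph with symmetric weights $w_{ij}\ge0$ and combinatorial Laplacian $L$, so that

$$E(v)^2=v^\top Lv=\sum_{i<j}w_{ij}\big(v(i)-v(j)\big)^2 .$$

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, let $u_1,\dots,u_n$ be orthonormal eigenvectors, and put $U_K=[u_1,\dots,u_K]$.

**Network.** With $\sigma(z)=\max(z,0)$ and $H_0=X^\top$, the hidden layers are $H_j=\sigma(H_{j-1}W_j+\mathbf 1b_j^\top)\in\mathbb R^{n\times m_j}$ for $j=1,\dots,p$. The weights are unrestricted. The features are $Z=[H_p,\mathbf 1]$, and the readout of a target $f$ is its orthogonal projection $g=\Pi_Zf$ onto $\mathrm{col}(Z)$.

**Coverage.** The coverage gap and the count of captured features are

$$s_K(Z)=\|(I-\Pi_Z)U_K\|_2,\qquad N_K(Z)=K-\|(I-\Pi_Z)U_K\|_F^2 .$$

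In particular $s_K^2\ge(K-N_K)/K$. We use the same notation for subspaces.

**Definition 1.1** (Cost of coverage). For $0<s<1$, let $t_p(K,s)$ be the least total number of hidden neurons in a network with at most $p$ hidden layers and $s_K(Z)\le s$.

A gap below one forces $\operatorname{rank}Z\ge K$, so $t_p(K,s)\ge K-1$.

**Random samples.** In the *random model*, $M\subset\mathbb R^d$ has dimension $k\ge2$. It is either a closed, connected, orientable smooth submanifold, or the closure of a bounded connected domain with smooth boundary (then $k=d$). The $x_i$ are independent draws from a probability measure $\mu$ with smooth positive density $\rho$ on $M$, and

$$w_{ij}=\frac{c_M}{nh^{k+2}}\,\mathbb 1[|x_i-x_j|\le h],\qquad h=h_n\to0,\qquad \frac{nh^k}{\log^2n}\to\infty .$$

A statement holds *eventually* if, almost surely, it holds for all $n$ beyond a threshold that may depend on the sample and on the parameters in the statement. The factor $c_M$ does not affect the eigenvectors. By the Chernoff bound for the degrees, we can choose it so that eventually

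$$\sum_jw_{ij}|x_i-x_j|^2\le1\quad\text{for all }i.\tag{1}$$

In this model, $c$ and $C$ are positive constants that depend only on $M$ and $\rho$, unless we say otherwise.

**The question.** The greedy bound of [1, Thm. 5.10] on the cost of coverage is quadratic in $K$, and it involves a variation norm of the eigenvectors. We determine the cost in the random model. For every $s\in(0,1)$, Theorem 3.4 gives, almost surely,

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \frac{t_p(K,s)}{K}=1\qquad\text{for every }p\ge2 .$$

When $M$ is a domain and $K$ is large, Theorems 4.3 and 4.4 give, eventually,

$$cK/\sqrt s\ \le\ t_1(K,s)\ \le\ CK/\sqrt s .$$

Section 5 treats samples that satisfy no distributional assumption.

## 2. Preliminaries

Write $\mu_n$ for the empirical measure. The following facts are [2, Thm. 1.2 and Rem. 1.3] for domains and [3, Thms. 2.4 and 2.6] for closed manifolds, together with Weyl's law.

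**Lemma 2.1** (Spectral convergence). *In the random model there is an operator $\Delta=-c\rho^{-1}\operatorname{div}(\rho^2\nabla)$ on $L^2(\mu)$, with Neumann conditions if $M$ has a boundary, whose eigenvalues satisfy $0=\bar\lambda_1<\bar\lambda_2\le\cdots$ and $\bar\lambda_a\sim c'a^{2/k}$, and for which the following holds almost surely. For each $a$, $\lambda_a\to\bar\lambda_a$. For each $K$, every subsequence has a further subsequence along which*

$$\|\sqrt n\,u_a-\varphi_a\|_{L^2(\mu_n)}\to0\qquad(a\le K),$$

*where the $\varphi_a$ are smooth orthonormal eigenfunctions of $\Delta$ with eigenvalues $\bar\lambda_a$.*

Let $\Phi=[H_j,\mathbf 1]$ be the input to a layer. A *gate* for a set $S$ of samples is a vector $z_S\in\mathrm{col}(\Phi)$ that vanishes on $S$ and is at least $1$ elsewhere.

**Lemma 2.2** (Gating). *If $S$ has a gate and $W$ is a subspace of $\{\mathbb 1_Sz:z\in\mathrm{col}(\Phi)\}$, then $W$ lies in the span of $\dim W+1$ neurons with input $\Phi$.*

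*Proof.* We have $\sigma(\mathbf 1-z_S)=\mathbb 1_S$. For $b>\|z\|_\infty$ we also have $\sigma(z+b\mathbf 1-2bz_S)=\mathbb 1_S(z+b\mathbf 1)$. Apply this to a basis of $W$. □

A *grid of side $\ell$* is a translate of the tiling of $\mathbb R^d$ by half-open cubes of side $\ell$. Its *cells* are the nonempty sets of samples that share a cube. For a cell $S$, let $S^+$ be its union with the cells in the adjacent cubes. Every sample lies in at most $3^d$ of the sets $S^+$.

**Lemma 2.3** (A first layer shared by all cells). *Let $\eta>0$. For every sample and every grid of side $\ell$ there is a first layer of width at most $C(1+\operatorname{diam}X/\ell)$, with $C=C(d,\eta)$, that has the following property. For each cell $S$, the span of $\mathbf 1$ and some $C$ of its neurons contains*

- *(a) a gate for $S$ and all affine functions of the sample;*
- *(b) for every $J$-Lipschitz function on $S$, a vector within $\eta\ell J$ of it uniformly on $S$.*

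*Proof.* (a) Affine functions take $d$ neurons that are always active. On a finite sample, a step $\mathbb 1[x^{(a)}\ge b]$ in the $a$-th coordinate equals $\big(\sigma(x^{(a)}-b+\tau)-\sigma(x^{(a)}-b)\big)/\tau$ for small $\tau>0$. Include these steps for the faces of all nonempty cubes. The number of coordinates in which $x$ falls outside the cube of $S$ is then a gate.

(b) Extend the function to its cube with the same Lipschitz constant. Rescale so that $\ell=J=1$, and subtract the value at a corner. The resulting functions form a compact set in the uniform norm, so they have a finite $\eta/2$-net of polynomials. Each polynomial is a finite sum of univariate polynomials in linear forms $w\cdot x$. Let $\Omega$ be the finite set of unit vectors $w$ that occur.

Replace every univariate polynomial by a piecewise linear interpolant with knot spacing $\tau$. For small $\tau=\tau(d,\eta)$ this adds an error of at most $\eta/2$, whatever the offset of the knots. It therefore suffices to include the neurons $\sigma(w\cdot x-j\tau\ell)$, with $w\in\Omega$ and $j\in\mathbb Z$, whose hyperplanes pass within $\tau\ell$ of a nonempty cube. □

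**Remark 2.4.** Steps made of two neurons appear in [1, Ex. 5.12], and gates of this kind are used in memorization networks [4]. The saving in Lemma 2.3 arises because one hyperplane serves every cell that it crosses. The gates then cut it into pieces whose coefficients are independent.

## 3. Coverage with two hidden layers

By Lemma 2.2, a vector supported on a cell costs about one neuron. We first show that little more than $K$ such vectors are needed.

### 3.1. How many local vectors does coverage need?

The next statement makes no assumption on the distribution of the sample.

**Proposition 3.1** (Localization). *Let $L$ satisfy (1) and let $\varepsilon,\delta\in(0,1)$. Let $K\le K'<n$ and $\lambda'=\lambda_{K'+1}>0$, and suppose that $\lambda_K\le(1-\delta)\lambda'$. If*

$$\ell\ge C_d\,\varepsilon^{-5}\delta^{-1}/\sqrt{\lambda'},$$

*then there are a grid of side $\ell$ and subspaces $W_S$, each supported on its cell $S$, such that*

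$$\sum_S\dim W_S\le(1+\varepsilon)K',\qquad s_K\Big(\bigoplus_SW_S\Big)\le\varepsilon .$$

*Proof.* *Step 1: a filter that almost commutes with the coordinates.* Let $X_a$ be the diagonal matrix of $a$-th coordinates. Then $v^\top[L,X_a]u$ equals

$$\frac12\sum_{i<j}w_{ij}\big(x_i^{(a)}-x_j^{(a)}\big)\Big[\big(v(i)-v(j)\big)\big(u(i)+u(j)\big)-\big(u(i)-u(j)\big)\big(v(i)+v(j)\big)\Big].$$

By Cauchy–Schwarz and (1), its modulus is at most $E(v)\|u\|+E(u)\|v\|$.

Put $\mathcal R=\lambda'(L+\lambda')^{-1}$. Then $\|\mathcal R\|\le1$ and $E(\mathcal Ru)\le\frac12\sqrt{\lambda'}\|u\|$. Since $[\mathcal R,X_a]=-\mathcal R[L,X_a]\mathcal R/\lambda'$, we get $\|[\mathcal R,X_a]\|\le1/\sqrt{\lambda'}$.

Choose a smooth, compactly supported $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac12+\frac\delta4,1]$, with $\int|\tau\hat\psi(\tau)|\,d\tau\le C/\delta$. Put $T=\psi(\mathcal R)$. Fourier inversion and the bound $\|[e^{i\tau\mathcal R},X_a]\|\le|\tau|\,\|[\mathcal R,X_a]\|$ give

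$$TU_K=U_K,\qquad\operatorname{rank}T\le K',\qquad\|T\|\le1,\qquad\|[T,X_a]\|\le\beta:=\frac{C}{\delta\sqrt{\lambda'}} .$$

*Step 2: counting.* Shift the grid uniformly at random. Let $\hat T$ be obtained from $T^2$ by zeroing the entries that join different cells. Two samples are separated with probability at most $\|x_i-x_j\|_1/\ell$. The matrix $[T^2,X_a]$ has rank at most $2K'$ and norm at most $2\beta$. Hence

$$\mathbb E\|T^2-\hat T\|_F^2\le\frac1\ell\sum_a\|T^2\|_F\,\|[T^2,X_a]\|_F\le\frac{3d\beta K'}{\ell}.$$

Fix a shift that attains this bound, and put $\eta=\varepsilon/(1+2\cdot3^{d/2})$. Let $W_S$ be spanned by the eigenvectors of the $S$-block of $\hat T$ whose eigenvalues exceed $\eta^2$. As $\operatorname{rank}T^2\le K'$, the Eckart–Young theorem gives

$$\sum_S\dim W_S\le K'+\frac{3d\beta K'}{\ell\eta^4}\le(1+\varepsilon)K' .$$

*Step 3: the gap.* Let $Q_S$ project onto the vectors supported on $S$ and orthogonal to $W_S$, and let $Q=\sum_SQ_S$. By construction $\|Q_ST\|^2=\|Q_ST^2Q_S\|\le\eta^2$.

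Fix a smooth positive definite function $\vartheta$ supported in $[-1,1]^d$, with $\vartheta(0)=1$. Put $T^0_{ij}=T_{ij}\,\vartheta((x_i-x_j)/\ell)$. By Bochner's theorem, $T^0$ is an average of the conjugates $e^{i\xi\cdot X/\ell}Te^{-i\xi\cdot X/\ell}$, where $\xi\cdot X=\sum_a\xi_aX_a$, and the averaging measure has a finite first moment. So $\|T-T^0\|\le C_d'\beta/\ell\le\eta$.

Since $T^0$ joins only equal or adjacent cells,

$$\|QT^0u\|^2=\sum_S\|Q_ST^0\mathbb 1_{S^+}u\|^2\le4\eta^2\,3^d\|u\|^2 .$$

Therefore $\|QU_K\|=\|QTU_K\|\le\eta+2\cdot3^{d/2}\eta=\varepsilon$. □

### 3.2. How many neurons does it need?

The first layer must resolve the low eigenvectors inside each cell. This requires some regularity at the scale of a wavelength.

**Definition 3.2** (Regularity). The pair $(L,K)$ is *$A$-regular at scale $r$*, where $A\ge1$, if for some $\nu>0$:

- (a) around each sample, the ball of radius $r/2$ holds at least $\nu$ samples and the ball of radius $r$ holds at most $A\nu$;
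- (b) every unit $u\in\mathrm{span}(U_K)$ satisfies $\sum_{|x_i-x_j|\le r}\big(u(i)-u(j)\big)^2\le A\nu r^2\lambda_K$.

**Theorem 3.3** (Two layers on a fixed graph). *Assume the hypotheses of Proposition 3.1, and write $\ell=R/\sqrt{\lambda'}$ with $R\ge1$. Suppose that $(L,K)$ is $A$-regular at scale $r=\varepsilon/\sqrt{2A\lambda'}$, and that every grid of side $\ell$ has at most $q$ cells. Then some network with two hidden layers has*

$$m_1\le C\big(1+\sqrt{\lambda'}\operatorname{diam}X\big),\qquad m_2\le(1+\varepsilon)K'+q,\qquad s_K(Z)\le3\varepsilon .$$

*Each neuron has at most $C$ nonzero weights. Here $C=C(d,A,\varepsilon,R)$.*

*Proof.* Take the grid and the spaces $W_S$ from Proposition 3.1. Take the first layer from Lemma 2.3, with $\eta$ to be chosen. Let $V_S$ be the span attached to $S$ in that lemma, restricted to $S$ and extended by zero. Put $V=\bigoplus_SV_S$.

We claim that $s_K(V)\le2\varepsilon$. For a unit $u\in\mathrm{span}(U_K)$, let

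$$v(i)=\frac{\sum_j(r-|x_i-x_j|)_+\,u(j)}{\sum_j(r-|x_i-x_j|)_+}.$$

The denominator is at least $r\nu/2$, so the averaging weights are at most $2/\nu$. Jensen's inequality and regularity give $\|u-v\|^2\le2Ar^2\lambda_K\le\varepsilon^2$. As $r\le\ell$, Jensen's inequality also gives $|v|\le\sqrt{2/\nu}\,\|\mathbb 1_{S^+}u\|$ on $S$.

On $S$, the numerator has Lipschitz constant at most $\sqrt{2A\nu}\,\|\mathbb 1_{S^+}u\|$, and the denominator has Lipschitz constant at most $2A\nu$. Thus $v$ is Lipschitz on $S$ with constant

$$J_S\le C_A\,\|\mathbb 1_{S^+}u\|/(r\sqrt\nu).$$

A maximal $r$-separated subset of $S$ shows that $|S|\le C_dA\nu(\ell/r)^d$. Lemma 2.3(b) now gives

$$\operatorname{dist}(v,V)^2\le\sum_S|S|(\eta\ell J_S)^2\le C_{d,A}\,\eta^2(\ell/r)^{d+2}.$$

The ratio $\ell/r$ depends only on $A$, $\varepsilon$ and $R$. So a suitable $\eta=\eta(d,A,\varepsilon,R)$ makes this at most $\varepsilon^2$, and the claim follows.

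By Lemma 2.2, at most $(1+\varepsilon)K'+q$ second-layer neurons span a space containing all the spaces $\Pi_{V_S}W_S$. Given $u$, choose $w\in\bigoplus_SW_S$ with $\|u-w\|\le\varepsilon$. Then $\Pi_Vw\in\mathrm{col}(Z)$, and

$$\|u-\Pi_Vw\|\le\|u-\Pi_Vu\|+\|u-w\|\le3\varepsilon .\qquad\square$$

**Theorem 3.4** (One neuron per frequency). *In the random model, for every $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $K_\varepsilon$ with the following property. For each $K\ge K_\varepsilon$, eventually some network with two hidden layers has*

$$m_1\le C_\varepsilon K^{1/k},\qquad m_2\le(1+\varepsilon)K,\qquad s_K(Z)\le\varepsilon ,$$

*and at most $C_\varepsilon$ nonzero weights per neuron.*

*Proof.* We apply Theorem 3.3 with $\varepsilon_0=\varepsilon/5$ and $K'=\lfloor(1+\varepsilon_0)K\rfloor$. By Lemma 2.1 there is $\delta=\delta(\varepsilon,k)>0$ such that, for large $K$, eventually $\lambda_K\le(1-\delta)\lambda'$ and $\lambda'\asymp K^{2/k}$.

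For $\ell\le1$, a grid of side $\ell$ has at most $C\ell^{-k}\le CK/R^k$ cubes that meet $M$. Fix $R=R(\varepsilon)$ so large that this is at most $\varepsilon_0K$ and Proposition 3.1 applies. Then take $K$ large enough that $\ell\le1$.

It remains to verify regularity with a constant $A$ that depends only on $M$ and $\rho$. For fixed $A$ and $K$, the scale $r$ converges as $n\to\infty$ to a positive number, which is small when $K$ is large. Small balls centered on $M$ have measure comparable to the $k$-th power of their radius. The uniform law of large numbers for balls therefore gives (a) with $\nu=cnr^k$.

For (b) we use the standard Poincaré estimate

$$\iint_{|x-y|\le2r}|\varphi(x)-\varphi(y)|^2\,d\mu(x)\,d\mu(y)\le Cr^{k+2}\|\nabla\varphi\|_{L^2(\mu)}^2 .$$

Along any subsequence as in Lemma 2.1, $\sqrt n\,u$ is within $o(1)$ in $L^2(\mu_n)$ of a unit vector $\varphi\in\mathrm{span}\{\varphi_a:a\le K\}$, uniformly over unit $u\in\mathrm{span}(U_K)$. We have $\|\nabla\varphi\|^2\le C\bar\lambda_K$. So the sum in (b) is at most $n\big(Cr^{k+2}\bar\lambda_K+o(1)\big)$, and (b) holds eventually.

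Theorem 3.3 now gives $m_2\le\big((1+\varepsilon_0)^2+\varepsilon_0\big)K\le(1+\varepsilon)K$ and $s_K(Z)\le3\varepsilon_0$. □

Since $k\ge2$, the first layer has $o(K)$ neurons. This proves the formula for $t_p$ in Section 1.

The error bound of [1, Cor. 3.1] is $\|g-f\|\le s_K(Z)\|f\|+E(f)/\sqrt{\lambda_{K+1}}$. A few more neurons remove its first term.

**Corollary 3.5** (Readout error with the optimal constant). *In the random model, let $\varepsilon\in(0,1)$ and let $K$ be large in terms of $\varepsilon$. Eventually there is a network with two hidden layers and at most $(1+\varepsilon)K$ neurons such that*

$$\|g-f\|\le(1+\varepsilon)\frac{E(f)}{\sqrt{\lambda_{K+1}}}\qquad\text{for every }f\in\mathbb R^n .$$

*Proof.* Fix a grid of side $\ell_0=R_0/\bar\lambda_K^{1/2}$. By Lemmas 2.2 and 2.3(a), the functions that are affine on each of its cells are spanned using $CK^{1/k}$ first-layer neurons and $CK/R_0^k$ second-layer neurons. Choose $R_0$ so that the latter number is at most $\varepsilon K/4$. Place this network alongside that of Theorem 3.4, applied with a parameter $s\le\varepsilon/4$. For large $K$ the total is at most $(1+\varepsilon)K$.

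Piecewise affine functions approximate a mean-zero finite sum $\varphi$ of eigenfunctions in $L^2(\mu)$ to within

$$C\ell_0^2\|\varphi\|_{H^2}\le C\ell_0^2\|\Delta\varphi\| .$$

The first bound is the Bramble–Hilbert lemma on balls of radius $C\ell_0$, which have bounded overlap. On a manifold we use tangent-plane coordinates, which are ambient affine functions. On a domain we first extend $\varphi$. The second bound is elliptic regularity.

Constants lie in $\mathrm{col}(Z)$, so assume $f\perp\mathbf 1$. Split $f=f_0+f_1+f_2$. Here $f_0$ collects the indices $a$ with $\bar\lambda_a\le\eta^2\bar\lambda_K$, $f_1$ the remaining indices $a\le K$, and $f_2$ the indices $a>K$.

The preceding estimate concerns a fixed finite-dimensional space. By Lemma 2.1 and the law of large numbers, it passes to the sample. Eventually, for all $f$,

$$\operatorname{dist}(f_0,\mathrm{col}Z)\le\frac{CR_0^2\eta\,E(f)}{\sqrt{\lambda_{K+1}}},\qquad\operatorname{dist}(f_1,\mathrm{col}Z)\le\frac{Cs\,E(f)}{\eta\sqrt{\lambda_{K+1}}},\qquad\|f_2\|\le\frac{E(f)}{\sqrt{\lambda_{K+1}}}.$$

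Choose $\eta$ small, and then $s$ small. □

Every $t$-dimensional feature space is orthogonal to some nonzero $f\in\mathrm{span}(U_{t+1})$, and for that target the error is at least $E(f)/\sqrt{\lambda_{t+1}}$. By Weyl's law, no feature space of the same dimension improves Corollary 3.5 by more than a factor $1+O(\varepsilon)$.

**Remark 3.6.** The closest earlier network bound that we know, besides [1], is that of Li, Sonthalia and García Trillos [5]. They approximate $K$ eigenvectors of a normalized graph Laplacian on a manifold to uniform error $O(\delta+h^2)$. Their network has depth $O(\log(1/\delta))$ and $O(K\delta^{-k}\log(1/\delta))$ neurons, with constants that depend on $K$. Their error norm differs from ours. The count in Proposition 3.1 follows Landau's method of trace estimates for concentration operators [6]; see [7] for such operators on graphs. Local singular vectors of a smooth spectral filter are used in Lin's localized spectrum slicing [8].

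## 4. Coverage with one hidden layer

We now show that the second layer is necessary. Suppose that $t$ neurons cover $K$ low frequencies very accurately. We modulate their coefficients by oscillating functions of their biases. This produces many nearly orthogonal copies of the low frequencies inside a space of dimension $t$, which forces $t$ to be large.

### 4.1. Ridge expansions

Let $B$ be the unit ball of $\mathbb R^{k'}$, $k'\ge2$, with its uniform probability measure. For a unit vector $w$, the variable $w\cdot x$ has density $\omega(b)\propto(1-b^2)^{(k'-1)/2}$. Let $p_j$ be the orthonormal polynomials for $\omega$, and write $\hat\psi_j=\int\psi p_j\omega$.

Fix an orthonormal basis of spherical harmonics for the uniform probability measure on the sphere. Let $\mathcal Y_j$ consist of its elements of degrees $j,j-2,j-4,\dots$. By the addition formula,

$$D_j:=|\mathcal Y_j|=\sum_{Y\in\mathcal Y_j}Y(w)^2\asymp(j+1)^{k'-1}.$$

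Put $\omega_2=(1-b^2)_+^2\,\omega$ and $\beta_j^2=j(j-1)(j+k')(j+k'+1)$.

**Lemma 4.1** (Classical identities).

*(i) $L^2(B)$ has an orthonormal basis of polynomials $e_{j,Y}$ of degree $j$, indexed by $j\ge0$ and $Y\in\mathcal Y_j$, such that*

$$\langle\psi(w\cdot x),e_{j,Y}\rangle=D_j^{-1/2}\,\hat\psi_j\,Y(w).$$

*(ii) For smooth real $\psi$ and $r\ge1$,*

$$\int(1-b^2)^r|\psi^{(r)}|^2\omega=\sum_j\hat\psi_j^2\prod_{i=0}^{r-1}(j-i)(j+k'+i).$$

*(iii) The polynomials $q_j=p_j''/\beta_j$, $j\ge2$, are orthonormal for $\omega_2$. For $\psi=\sigma(\cdot-b)$ and $j\ge2$ we have $\hat\psi_j=\beta_j^{-1}\omega_2(b)q_j(b)$.*

*Proof.* The ridge polynomial $p_j(w\cdot x)$ lies in the $D_j$-dimensional space of orthogonal polynomials of degree $j$ on $B$. Moreover [9, 10],

$$\langle p_j(w\cdot x),p_j(w'\cdot x)\rangle=\frac{p_j(w\cdot w')}{p_j(1)}=\frac1{D_j}\sum_{Y\in\mathcal Y_j}Y(w)Y(w').$$

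So $e_{j,Y}=D_j^{1/2}\int p_j(w\cdot x)Y(w)\,dw$ satisfies (i). Part (ii) follows by integration by parts from the Gegenbauer equation $-\big((1-b^2)\omega p_j'\big)'=j(j+k')\omega p_j$ and its derivatives. The same equations give $(\omega_2p_j'')''=\beta_j^2\omega p_j$, which yields (iii). □

### 4.2. What no single layer can do

We say that $M$ has a *flat piece* if it contains a nonempty open subset of a $k$-dimensional affine subspace. Every domain has one. After translating and rescaling, we identify this piece with a neighborhood of $3B_k$, where $B_k$ is the closed unit ball of $\mathbb R^k$. Neurons restrict to neurons on $\mathbb R^k$.

**Proposition 4.2** (Rank bound). *Suppose that $M$ has a flat piece, and let $t\ge K\ge K_0(M,\rho)$. Let $\varphi_1,\dots,\varphi_K$ be orthonormal eigenfunctions for $\bar\lambda_1,\dots,\bar\lambda_K$. If $f_1,\dots,f_K$ lie in the span of the affine functions and the same $t$ neurons, then*

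$$\delta:=\sum_{a\le K}\|\varphi_a-f_a\|_{L^2(2B_k)}^2\ge cK(K/t)^4 .$$

*Proof.* Let $k'$ be the even member of $\{k,k+1\}$. Regard functions on $\mathbb R^k$ as functions on $\mathbb R^{k'}$ that ignore any additional coordinate. Throughout the proof, the index $j$ is even.

Let $N$ be an even integer with $c_0K^{1/k}\le N\le2c_0K^{1/k}$, where $c_0$ is fixed in Step 2. Let $\chi$ be smooth, equal to $1$ on $2B_k$ and supported in $3B_k$. For $y\in\mathbb R^k$, $j\ge N$ and $Y\in\mathcal Y_N$, define

$$c^y_{j,Y}(f)=\frac{\beta_j}{N^2}\Big(\frac{D_j}{D_N}\Big)^{1/2}\big\langle f(\cdot+y),e_{j,Y}\big\rangle .$$

Write $c_j^y(f)$ for the vector of these numbers over $Y\in\mathcal Y_N$. For $y\in B_k$ it depends only on the values of $f$ on $2B_k$.

*Step 1: averaging over the center.* Let $\pi_j(\tau)$ be the square of the $j$-th coefficient of $b\mapsto\cos(\tau b)$. Lemma 4.1 gives

$$\|c^y_j(e^{i\xi\cdot x})\|^2=\beta_j^2N^{-4}\pi_j(|\xi|),\qquad\sum_j\pi_j(\tau)\le1,\qquad\sum_{j\ge r}j^{2r}\pi_j(\tau)\le C\tau^{2r}\quad(r=2,3).\tag{2}$$

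By Plancherel's theorem in $y$, with the unitary Fourier transform,

$$\int\|c^y_j(f)\|^2dy=\beta_j^2N^{-4}\int|\hat f(\xi)|^2\,\pi_j(|\xi|)\,d\xi .$$

Consequently, for $F,G\ge N$,

$$\int\sum_{N\le j\le F}\|c^y_j(f)\|^2dy\le C\frac{F^4}{N^4}\|f\|_{L^2}^2,\qquad\int\sum_{j>G}\|c^y_j(f)\|^2dy\le\frac{C\|f\|_{H^3}^2}{N^4G^2}.\tag{3}$$

*Step 2: the eigenfunctions have many large coefficients.* Lemma 4.1(ii) with $r=1$ gives $\sum_jj(j+k')\pi_j(\tau)\ge c\tau^2$ for $\tau\ge1$. By (2), the terms with $j<N$ contribute at most $CN^2$ to this sum. The terms with $j>A_2N$ contribute at most $C\tau^4/(A_2N)^2$. So there are constants $A_1,A_2\ge1$, depending only on $k$, such that

$$\sum_{N\le j\le A_2N}\pi_j(\tau)\ge c\qquad\text{whenever }A_1N\le\tau\le2A_1N .$$

For $y\in B_k$ let $\mathcal S_yf=(c^y_j(f))_{N\le j\le A_2N}$. By Bessel's inequality, $\mathcal S_y$ has norm at most $C$ on $L^2(\mu)$.

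Consider the functions $v_\xi=\chi e^{i\xi\cdot x}$ with $\xi\in\mathbb Z^k$ and $A_1N\le|\xi|\le2A_1N$. There are at least $cN^k$ of them, and each satisfies $\|\mathcal S_yv_\xi\|\ge c$. Let $P$ project onto the span of the $\varphi_a$. Then

$$\|(I-P)v_\xi\|^2\le\langle\Delta v_\xi,v_\xi\rangle/\bar\lambda_{K+1}\le Cc_0^2 .$$

We fix $c_0$ so small that $\|\mathcal S_yPv_\xi\|\ge c/2$.

Since $3B_k\subset[-\pi,\pi]^k$, we have $\sum_\xi|\langle f,v_\xi\rangle|^2\le C\|f\|^2$ for all $f\in L^2(\mu)$. It follows that $\|\mathcal S_yP\|_F^2\ge cK$. This operator has rank at most $K$ and bounded norm. Hence there is $c_1\in(0,1)$ such that, for every $y\in B_k$, the matrix with rows $\mathcal S_y\varphi_a$ has at least $2c_1K$ singular values that are at least $2c_1$.

*Step 3: choice of the center.* Let $A_3\ge\max(A_2,k')$ be a large integer constant, and put

$$G=A_3N,\qquad m=\Big\lceil\frac{2t}{c_1K}\Big\rceil,\qquad F=10mG .$$

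Suppose that $(F/N)^4\delta\le c_2K$ for a small constant $c_2$. We will reach a contradiction. This proves the proposition, because $F/N\le CA_3t/K$.

Put $\epsilon_a=(f_a-\varphi_a)\mathbb 1_{2B_k}$. Elliptic regularity gives $\|\chi\varphi_a\|_{H^3}\le CN^3$. By (3) and Markov's inequality, some $y\in B_k$ satisfies

$$\sum_a\sum_{N\le j\le F}\|c^y_j(\epsilon_a)\|^2\le Cc_2K,\qquad\sum_a\sum_{j>G}\|c^y_j(\chi\varphi_a)\|^2\le CK/A_3^2 .\tag{4}$$

Here $C$ does not depend on $A_3$ or $c_2$. Fix this $y$, and note that $c^y_j(f_a)=c^y_j(\chi\varphi_a)+c^y_j(\epsilon_a)$.

For small $c_2$, the matrix with rows $\mathcal S_y\epsilon_a$ has at most $c_1K$ singular values above $c_1$. By Weyl's inequality, the matrix with rows $\mathcal S_yf_a$ has at least $c_1K$ singular values that are at least $c_1$.

*Step 4: modulation.* After translation by $y$, write the nonconstant neurons as positive multiples of $\sigma(w_i\cdot x-b_i)$ with $|w_i|=1$. Affine functions have no coefficients with $j\ge2$. By Lemma 4.1(i) and (iii), there are numbers $\alpha_{ai}$, independent of $j$ and $Y$, such that

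$$c^y_{j,Y}(f_a)=\Theta_{a,Y}(q_j)\quad(j\ge N),\qquad\text{where}\quad\Theta_{a,Y}(\phi)=\sum_{i\le t}\alpha_{ai}\,\phi(b_i)\,Y(w_i).$$

The $q_j$ with even $j\ge2$ are an orthonormal basis of the even polynomials in $L^2(\omega_2)$. On even polynomials of degree at most $F-2$, the functional $\Theta_{a,Y}$ is therefore represented by $g_{a,Y}+r_{a,Y}$, where

$$g_{a,Y}=\sum_{2\le j\le G}\Theta_{a,Y}(q_j)\,q_j,\qquad r_{a,Y}=\sum_{G<j\le F}\Theta_{a,Y}(q_j)\,q_j .$$

Write $g_a=(g_{a,Y})_Y$ and $r_a=(r_{a,Y})_Y$. By (4),

$$\sum_a\|r_a\|^2\le C(c_2+A_3^{-2})K .\tag{5}$$

The coordinates of $g_a$ include those of $\mathcal S_yf_a$. So the matrix with rows $g_a$ also has at least $c_1K$ singular values that are at least $c_1$. We need no information about its coordinates with $j<N$.

For $l=1,\dots,m$ let $\tau_l$ be the even Chebyshev polynomial with $\tau_l(\cos\theta)=\cos(4lG\theta)$. Let $\mathcal E\subset L^2(\omega_2)$ be the space of even polynomials of degree at most $(4m+1)G$. On $\mathcal E^{\mathcal Y_N}$ consider the $mK$ functionals

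$$(\phi_Y)_Y\longmapsto\sum_Y\Theta_{a,Y}(\tau_l\phi_Y)=\sum_{i\le t}\alpha_{ai}\tau_l(b_i)\sum_Y\phi_Y(b_i)Y(w_i).$$

The right side shows that they span a space of dimension at most $t$. Since $\deg(\tau_l\phi_Y)\le F-2$, they are represented by the vectors $\tau_lg_a+\Pi_{\mathcal E}(\tau_lr_a)$. As $|\tau_l|\le1$ on $[-1,1]$, the matrix with rows $\tau_lg_a$ lies within squared Frobenius distance $m\sum_a\|r_a\|^2$ of a matrix of rank at most $t$.

On the other hand, the substitution $b=\cos\theta$ turns $\omega_2\,db$ into a multiple of $\sin^{k'+4}\theta\,d\theta$. Because $k'$ is even, $g_{a,Y}(\cos\theta)\,g_{a',Y}(\cos\theta)\sin^{k'+4}\theta$ is a cosine polynomial of degree at most $2G+k'<4G$. Therefore

$$\langle\tau_lg_a,\tau_{l'}g_{a'}\rangle=\tfrac12\,\mathbb 1[l=l']\,\langle g_a,g_{a'}\rangle .$$

The matrix with rows $\tau_lg_a$ thus has at least $c_1mK\ge2t$ singular values that are at least $c_1/\sqrt2$. By the Eckart–Young theorem,

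$$m\sum_a\|r_a\|^2\ge(c_1mK-t)\,\frac{c_1^2}{2}\ge\frac{c_1^3mK}{4}.$$

This contradicts (5) when $A_3$ is large and $c_2$ is small. □

**Theorem 4.3** (Lower bound for one layer). *In the random model, suppose that $M$ has a flat piece, and let $t\ge K\ge K_0$. Eventually, every network with one hidden layer of width $t$ satisfies*

$$K-N_K(Z)\ge cK(K/t)^4,\qquad\text{and hence}\qquad s_K(Z)\ge\sqrt c\,(K/t)^2 .$$

*Proof.* The weights may diverge with $n$, so we use compactness. Take any sequence of such networks along a subsequence of $n$. Pass to a further subsequence as in Lemma 2.1.

On the flat piece, the nonzero neurons are positive multiples of $\sigma(z_i^{(n)})$, where the $z_i^{(n)}$ are affine functions with unit coefficient vectors. We may assume that their number is constant and that $z_i^{(n)}\to z_i\ne0$. Let $\mathcal H$ be the finite-dimensional space spanned by all $\alpha$ and $\alpha\mathbb 1[z_i>0]$ with $\alpha$ affine.

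Let $O_\eta$ be the set of interior points of $2B_k$ at distance more than $\eta$ from the zero sets of the $z_i$. For large $n$, every neuron agrees on $O_\eta$ with an element of $\mathcal H$. For small $\eta$, a basis of $\mathcal H$ remains independent on $O_\eta$. The empirical Gram matrix on $O_\eta$ of this basis and the $\varphi_a$ converges to the corresponding Gram matrix for $\mu$. Letting $n\to\infty$ and then $\eta\to0$, we obtain

$$\liminf_n\big(K-N_K(Z)\big)\ge c\sum_{a\le K}\operatorname{dist}_{L^2(2B_k)}(\varphi_a,\mathcal H)^2 .$$

Finally, $\alpha\mathbb 1[z_i>0]$ is the $L^2$ limit of $\big(\sigma(z_i+\tau\alpha)-\sigma(z_i)\big)/\tau$ as $\tau\to0$. So any $K$ elements of $\mathcal H$ can be approximated simultaneously, to any accuracy, by affine functions and $(k+2)t$ neurons. Proposition 4.2 bounds the last sum below by $cK(K/t)^4$. The constant does not depend on the sequence of networks, and the theorem follows after halving it. □

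### 4.3. How close can a single layer come?

**Theorem 4.4** (Matching upper bound). *In the random model, suppose that $M$ is a domain. For all $t\ge K$ there is a hidden layer of width at most $t$, independent of the sample, for which eventually $s_K(Z)\le C(K/t)^2$.*

*Proof.* Rescale so that $M\subset\frac12B$, and take $k'=d$. We first prove the following claim. For $N\ge1$ and integers $m\ge m_0(d)$, there are $CmN^d$ neurons whose span with the constants approximates every polynomial $v$ of degree at most $N$ to within $Cm^{-2}\|v\|_{L^2(B)}$ in $L^2(\frac12B)$.

Let $\Omega$ be a maximal $(c/N)$-separated subset of the sphere, with $c$ small, so that $|\Omega|\le CN^{d-1}$. For a spherical polynomial $Y$, the Marcinkiewicz–Zygmund inequalities [10, Ch. 5] state that

$$\sum_{w\in\Omega}Y(w)^2\ge cN^{d-1}\|Y\|^2\quad(\deg Y\le N),\qquad\sum_{w\in\Omega}Y(w)^2\le Cj^{d-1}\|Y\|^2\quad(\deg Y\le j,\ j\ge N).$$

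Consider the map $z\mapsto\big(D_j^{-1/2}\sum_wz_wY(w)\big)_{Y\in\mathcal Y_j}$. By duality, it has a right inverse of norm at most $C$ for $j\le N$, and it has norm at most $C$ for $j\ge N$. Lemma 4.1(i) now gives two facts.

- (a) We can write $v=\sum_{w\in\Omega}P_w(w\cdot x)$ with $\deg P_w\le N$ and $\sum_w\|P_w\|_\omega^2\le C\|v\|^2$.
- (b) If the functions $\epsilon_w\in L^2(\omega)$ are orthogonal to all polynomials of degree at most $N$, then $\|\sum_w\epsilon_w(w\cdot x)\|^2\le C\sum_w\|\epsilon_w\|_\omega^2$.

For a polynomial $P$ of degree at most $N$, let $\mathcal IP$ be its linear interpolant on $mN$ equal subintervals of $[-\frac12,\frac12]$, and let $\mathcal IP=P$ elsewhere. The usual interpolation estimate and Lemma 4.1(ii) give $\|P-\mathcal IP\|_\omega\le Cm^{-2}\|P\|_\omega$.

Let $\Pi_N$ project $L^2(\omega)$ onto the polynomials of degree at most $N$. For $m\ge m_0$, the operator $\Pi_N\mathcal I$ is invertible on these polynomials, with an inverse of norm at most $2$. Choose $\tilde P_w$ with $\Pi_N\mathcal I\tilde P_w=P_w$. Then

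$$\epsilon_w:=P_w-\mathcal I\tilde P_w=(I-\Pi_N)(\tilde P_w-\mathcal I\tilde P_w)$$

meets the hypothesis of (b), and $\|\epsilon_w\|_\omega\le Cm^{-2}\|P_w\|_\omega$. On $\frac12B$, the functions $(\mathcal I\tilde P_w)(w\cdot x)$ lie in the span of the constants and $mN|\Omega|$ fixed neurons. This proves the claim.

Now put $N=\lceil K^{1/d}\rceil$ and $r=2d+3$. Let $\varphi$ be a unit combination of eigenfunctions with eigenvalues at most $\bar\lambda_K$. By elliptic regularity and Sobolev extension, it extends to $B$ with $L^2$ norm at most $C$ and $H^r$ norm at most $CN^r$.

Let $v_i$ be the projection of this extension onto the polynomials of degree at most $2^iN$, and let $v_{-1}=0$. Jackson's inequality gives $\|\varphi-v_i\|\le C2^{-ir}$, and so $\|v_i-v_{i-1}\|\le C2^{-ir}$.

Apply the claim to $v_i-v_{i-1}$ with parameters $2^iN$ and $\lceil m2^{-i(d+1)}\rceil$, for all $i\ge0$ such that $m2^{-i(d+1)}\ge m_0$. This uses at most $CmK$ neurons. The total error is at most

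$$C\sum_im^{-2}\,2^{i(2d+2-r)}+Cm^{-r/(d+1)}\le Cm^{-2}.$$

Take $m=\lfloor t/(CK)\rfloor$. If this is below $m_0$, the theorem follows from $s_K\le1$. Otherwise Lemma 2.1 and the law of large numbers transfer the bound to the sample. □

**Remark 4.5.** Lower bounds of order $t^{-2}$ for a single smooth function are well known. They come from counting linear pieces along a line [11, 12]. For $K$ frequencies that method gives $(K^{1/k}/t)^2$, which tends to zero when $t\asymp K$ and $k\ge2$. Theorem 4.3 gives a gap bounded away from zero in that regime.

The proof of Theorem 4.4 is Petrushev's construction [9] with one change: the knots are refined while the number of directions is held fixed. The Sobolev rates of [9, 13] reach smoothness $(d+3)/2$, which corresponds to a gap of $(K/t)^{(d+3)/(2d)}$.

## 5. Coverage on arbitrary samples

With a third hidden layer, small graph separators can replace regularity. In this section the samples are arbitrary distinct points. We assume that the relative eigengap

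$$\gamma=(\lambda_{K+1}-\lambda_K)/\lambda_n$$

is positive. It enters the bounds only through its logarithm.

**Theorem 5.1** (Graphs with small separators). *Let $1\le m\le n$ be an integer. Suppose that deleting a vertex set $\Gamma$ leaves components with at most $m$ vertices each. Let $b$ be the number of vertices in $\Gamma$ or adjacent to it. Then, with an absolute constant $C$,*

$$t_3(K,s)\le K+C\Big(b\log\frac2\gamma\,\log\frac2s+\frac nm+\sqrt{nm}\Big).$$

*Proof.* Call a vector *local* if it is supported on one component or on one vertex of $\Gamma$. We first cover $U_K$ by local vectors.

Let $J$ be the complement of $\Gamma$, and let $A=L[J,J]$, which is block diagonal over the components. Let $Q$ be its spectral projector for $[\lambda_{K+1},\infty)$. By Cauchy interlacing, $\ker Q$ is spanned by at most $K$ local vectors. Include these and the coordinate vectors of $\Gamma$. It remains to approximate $Y_0=Q\,U_K[J,:]$.

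With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, the eigenvalue equation gives

$$AY_0-Y_0\Lambda=-Q\,L[J,\Gamma]\,U_K[\Gamma,:].$$

The columns of this matrix lie in the span of the vectors $Qe_v$, where $v\in J$ is adjacent to $\Gamma$.

Restrict $A$ to the range of $Q$. Subtract $(\lambda_K+\lambda_{K+1})/2$ from $A$ and $\Lambda$, and divide both by $\lambda_n$. Their spectra now lie in $[\gamma/2,1]$ and $[-1,-\gamma/2]$. For positive $\tau_1,\dots,\tau_r$ define

$$Y_l=(A-\tau_l)(A+\tau_l)^{-1}\,Y_{l-1}\,(\Lambda+\tau_l)(\Lambda-\tau_l)^{-1}.$$

A direct computation gives

$$Y_{l-1}-Y_l=-2\tau_l(A+\tau_l)^{-1}\,(AY_{l-1}-Y_{l-1}\Lambda)\,(\Lambda-\tau_l)^{-1}.$$

By induction, the columns of this difference lie in the span of the vectors $\phi_l(A)Qe_v$, for a single rational function $\phi_l$. These vectors are local, and there are at most $b$ of them.

Let the $\tau_l$ run through $\frac12,\frac14,\dots$, down to the first value that is at most $\gamma/2$, and use each value $\lceil\log_3(1/s)\rceil$ times. All the factors in the recursion are contractions. Every $z\in[\gamma/2,1]$ lies in some $[\tau_l,2\tau_l]$, where $|z-\tau_l|/(z+\tau_l)\le\frac13$. Hence $\|Y_r\|\le s$, with $r\le C\log(2/\gamma)\log(2/s)$. In total, at most $K+b+rb$ local vectors cover $U_K$ with gap at most $s$.

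To build the network, merge the components and the vertices of $\Gamma$ into at most $2n/m+1$ cells, each of size at most $m$. Label each sample by the integer index $\iota$ of its cell, by $\iota^2$, and by the indicator vector in $\mathbb R^m$ of its position within the cell.

By [14, Thm. 3.1], two hidden layers of widths $m_1,m_2$ with an affine output fit arbitrary labels in $\mathbb R^{m+2}$ on $n$ distinct points, provided that

$$4\lfloor m_1/4\rfloor\,\lfloor m_2/(4(m+2))\rfloor\ge n .$$

So $O(\sqrt{nm})$ neurons place all our labels in $\mathrm{col}([H_2,\mathbf 1])$. The vector $(\iota-\iota_0)^2$ is a gate for cell $\iota_0$, and the position indicators span all vectors on that cell. Lemma 2.2 supplies the third layer. □

**Corollary 5.2** (Nearest-neighbor graphs). *Let $d\ge2$. For any $n$ distinct points in $\mathbb R^d$, any nonnegative weights on their symmetrized $\kappa$-nearest-neighbor graph, and any $K$ with $\gamma>0$,*

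$$t_3(K,s)\le K+C_{d,\kappa}\,n^{1-1/(d+2)}\log\frac2\gamma\,\log\frac2s .$$

*Proof.* By [15], the graph has degrees at most $C_{d,\kappa}$. Moreover, every subgraph on $n'$ vertices has a separator of size at most $C_{d,\kappa}n'^{\,1-1/d}$ that leaves components of size at most $\frac{d+1}{d+2}n'$.

Separate recursively until all components have at most $m$ vertices. At each step, charge $C_{d,\kappa}n'^{-1/d}$ to every vertex of the piece being split. The charges to one vertex are dominated by a geometric series, so $b\le C_{d,\kappa}\,nm^{-1/d}$. Take $m=\lceil n^{d/(d+2)}\rceil$ in Theorem 5.1. □

For example, if $\gamma$ and $s$ are at least inverse polynomial in $n$, the cost is $(1+o(1))K$ whenever $K\gg n^{1-1/(d+2)}\log^2n$.

**Remark 5.3.** Interior eigenvectors enriched by boundary responses are the basis of component mode synthesis [16]. The recursion for $Y_l$ is the alternating direction iteration, used as in the singular value bounds of Beckermann and Townsend [17].

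## 6. Concluding remarks

**Remark 6.1** (Scope and open questions). The constructions involve no search over gating patterns, so they avoid the maximal-gain oracle assumed in [1, Thm. 5.10]. They do not show that gradient descent finds such networks. The constants depend on the ambient dimension, and we do not bound the size of the weights. The separation between one and two layers concerns the number of neurons, and we claim none for the number of parameters.

Two questions remain open here. First, Proposition 4.2 uses the flat piece in an essential way. We do not know whether one layer needs $t/K\to\infty$ as $s\to0$ on every curved manifold. Second, Theorem 3.4 gives $t_2(K,s)=K+o(K)$ in the large-sample limit but does not identify the order of the second term.
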